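\documentclass[twocolumn,amssymb,nobibnotes,aps,prl]{revtex4-1}
\usepackage{amsmath}
\begin{document}
\title{A Short Proof of Group Formation in Indirect Reciprocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Oishi, Shimada, and Ito classified the stationary states of a well-mixed, error-free donation game in which the players observe every round, follow common action and assessment rules, and start from independent private opinions.
A short proof of this classification is given for all sixteen assessment rules.
It rests on one observation: in the long run, two players agree either on everybody or on nobody.
The eight states then follow from one update formula for a vector of signs.
The same reduction gives their threshold for the stability of the two-group state against rare mutant action rules in a large population.
\end{abstract}
\maketitle

People often help others who will never be able to return the favor.
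Indirect reciprocity explains this by reputation, since observers of the help may reward the helper later~\cite{NS}.
When each observer keeps a private record, however, people who follow the same norm can still disagree about who deserves help~\cite{Uchida,Hilbe}.

Oishi, Shimada, and Ito showed that such disagreement can divide a population into groups~\cite{OSI}.
They sorted the outcomes of sixteen assessment rules into eight stationary states.
Only the Kandori rule~\cite{Kandori}, also called stern judging, produces two groups that each cooperate only internally.
Their derivation follows the spread of agreement separately for two families of rules.
It then works out one combination of action and assessment rules and leaves the others to similar arguments.
A threshold for evolutionary stability is stated with a qualitative explanation.
Later work noted that the Kandori rule does not repair disagreements~\cite{US}, wrote it as a product of signs, and identified its absorbing states with structurally balanced networks~\cite{OMKS,BSB}.

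Here we prove both the classification and the threshold without following the spread of agreement.
One recurrence argument, the same for every rule, shows that the opinion matrix ends up with rank one.
The update of a single diagonal entry then determines the whole dynamics, so one formula replaces the analysis of thirty-two nontrivial combinations of rules.
Three ingredients come from Ref.~\cite{OSI}: a run of rounds with a fixed recipient, the tracing of the groups to one initial column, and attention to the donor's opinion of himself.
No result of that paper is assumed.

The model has $N\ge4$ players.
In each round an ordered pair of distinct players, a donor $d$ and a recipient $r$, is drawn uniformly and independently of the past.
The donor's action $a$ is cooperation, $C=+1$, or defection, $D=-1$.
Cooperation costs the donor $c$ and gives the recipient $b$, where $b>c>0$.
Defection gives both nothing.

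The opinion $\beta_{ij}$ of player $i$ about player $j$, including $j=i$, is good, $G=+1$, or bad, $B=-1$.
At round $t=1$ the opinions are independent, and each is good with probability $p\in(0,1)$.
The donor follows one of four action rules: DISC ($a=\beta_{dr}$), pDISC ($a=-\beta_{dr}$), All-C ($a=1$), or All-D ($a=-1$).
Every player $i$ then replaces $\beta_{id}$ by $f(\beta_{ir},a)$, where the assessment rule $f$ is common to all.
There are no errors.

We number the sixteen assessment rules as in Ref.~\cite{OSI}.
Read $f(G,C)$, $f(G,D)$, $f(B,C)$, $f(B,D)$ as a binary number, with digit 1 for $G$ and 0 for $B$, and add one.
The Kandori rule (KN) is rule 10, $f(y,a)=ya$.
We call a rule \emph{separating} if $f(G,a)\ne f(B,a)$ for both actions, and \emph{merging} otherwise.
The separating rules are 4, 7, 10, and 13.

Suppose first that the players also share their action rule.
All-C and All-D give universal cooperation and universal defection by definition.
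The other two rules are exchanged by the usual relabeling of good and bad~\cite{OI}.
Put $\epsilon=1$ for DISC and $\epsilon=-1$ for pDISC, and let $x_{ij}=\epsilon\beta_{ij}$.
For $i\ne j$ this is the action that $i$ would take toward $j$, and we say that $i$ \emph{helps} $j$ if $x_{ij}=1$.
A round changes only column $d$:
\begin{equation}
x_{id}\leftarrow F(x_{ir},a),\qquad F(y,a)=\epsilon f(\epsilon y,a).
\label{eq:update}
\end{equation}
Each initial entry is $+1$ with probability $q$, where $q=p$ for DISC and $q=1-p$ for pDISC.
Finally, let
\[
h(y)=F(y,y).
\]
This is one of the four functions $+1$, $-1$, $y$, and $-y$.

\begin{table}[b]
\caption{The stationary states. The pair $(h(1),h(-1))$ equals $(f(G,C),f(B,D))$ for DISC and $(-f(B,C),-f(G,D))$ for pDISC, which places each rule in its row. The state labels are those of Ref.~\cite{OSI}.}
\label{tab:states}
\begin{ruledtabular}
\begin{tabular}{c|ccc|cc}
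 &\multicolumn{3}{c|}{merging}&\multicolumn{2}{c}{separating}\\
$h(y)$&DISC&pDISC&state&rule&state\\
\hline
$+1$&12, 14, 16&1, 2, 9&(a)&10&(f)\\
$-1$&1, 3, 5&8, 15, 16&(b)&7&(g)\\
$y$&9, 11, 15&5, 6, 14&(a)/(b)&13&(c)/(d)\\
$-y$&2, 6, 8&3, 11, 12&(e)&4&(h)\\
\end{tabular}
\end{ruledtabular}
\end{table}

The classification is as follows.
\emph{If all players use DISC, or all use pDISC, then with probability one their relation has, from some round on, the form assigned in TABLE~\ref{tab:states}:}
\begin{itemize}
\item[(a)] Everybody helps everybody.
\item[(b)] Nobody helps anybody.
\item[(c)] The members of $S$ help everybody, and the others help nobody.
\item[(d)] The members of $S$ help nobody, and the others help everybody.
\item[(e)] Everybody helps exactly the members of a changing set $U(t)$.
\item[(f)] Each player helps exactly those on his own side of the partition $\{S,S^c\}$.
\item[(g)] Each player helps exactly those on the other side.
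\item[(h)] The members of $S$ help exactly those in a changing set $U(t)$, and the others help exactly those outside it.
\end{itemize}
\emph{The set $S$ is fixed in time and contains each player independently with probability $p$.
The set $U(t)$ contains half of the population, and in (h) half of each of $S$ and $S^c$, up to a root-mean-square error $O(\sqrt N)$ as $t\to\infty$.}

\emph{In the third row, rule 13 gives (c) with DISC and (d) with pDISC.
Rule 11 with DISC and rule 6 with pDISC give (a) with probability $q$.
Rule 9 with DISC and rule 14 with pDISC give (b) with probability at least $1-Nq^N$.
Rule 15 with DISC and rule 5 with pDISC give (a) with probability at least $1-N(1-q)^N$.}

An \emph{exclusive group} is a set of at least two players who all help one another and help nobody else.
We will also see that, in the limit $t\to\infty$ followed by $N\to\infty$, KN is the only rule that produces more than one such group.
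It produces two, with size ratio $p:1-p$.

We now give the proof.
The matrix $x$ is a Markov chain with finitely many states.
With probability one it therefore enters a closed class $K$, that is, a set of matrices which it cannot leave and in which every matrix can be reached from every other.
It follows that
\begin{quote}
$(*)$ a property that can be reached from some matrix in $K$, and cannot be lost afterwards, holds throughout $K$.
\end{quote}
Exhibiting a favorable sequence of updates is a standard way to prove convergence in opinion dynamics; see, e.g., Ref.~\cite{Mei}.
Ours is the \emph{sweep at $r$}, in which each of the other $N-1$ players in turn is donor to $r$.

By Eq.~(\ref{eq:update}), equal rows stay equal.
Suppose that, in some matrix of $K$, players $i$ and $j$ agree on even one player $r$.
A sweep at $r$ leaves column $r$ unchanged, so $i$ and $j$ judge every donor alike and their rows become equal.
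By $(*)$, their rows are equal throughout $K$.
Thus \emph{two players agree on everybody throughout $K$, or on nobody throughout $K$}.
Writing $u$ for the first row, we have
\begin{equation}
x_{ij}=s_i u_j ,
\label{eq:rank}
\end{equation}
with signs $s_i$ that depend only on $K$.
We call the sets $\{i:s_i=1\}$ and $\{i:s_i=-1\}$ the opinion groups.

A merging rule has an action that all observers judge alike.
If two players had opposite rows, one of them would take this action as donor to a third player.
They would then agree on that donor, a contradiction.
Hence all $s_i=1$.

Under a separating rule, Eq.~(\ref{eq:update}) replaces column $d$ by plus or minus column $r$, whatever the action.
So the first column of $x(t)$ is plus or minus a column $k(t)$ of $x(1)$, where $k(t)$ depends only on the pairs drawn.
Let $k$ be the least value that $k(t)$ takes infinitely often.
By Eq.~(\ref{eq:rank}), the opinion groups are
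\begin{equation}
S=\{i:\beta_{ik}(1)=G\}\quad\text{and}\quad S^c .
\label{eq:S}
\end{equation}
Since $k$ is independent of the initial opinions, $S$ has the stated distribution.

It remains to find $u$.
The donor's action is $x_{dr}$, so his new diagonal entry is $h(x_{dr})$.
In terms of Eq.~(\ref{eq:rank}), this says
\begin{equation}
u_d\leftarrow s_d\,h(s_d u_r).
\label{eq:master}
\end{equation}
The right side is $s_d$, $-s_d$, $u_r$, or $-u_r$.
These are the four rows of TABLE~\ref{tab:states}.

In the first two rows, $u_d$ takes the value $\pm s_d$ as soon as $d$ is a donor, and keeps it.
By $(*)$, $x_{ij}=\pm s_is_j$ throughout $K$.
The plus sign gives (a) and (f), and the minus sign gives (b) and (g).
This already proves group formation under KN.

The third row is the voter model~\cite{HL}.
A sweep makes all $u_j$ equal for ever, so by $(*)$ all columns of $x$ are equal and fixed.
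Rule 13 copies columns without a change of sign, so $x_{ij}=\epsilon\beta_{ik}(1)$, which is (c) or (d).
A merging rule gives (a) or (b), and its $F(y,a)$ is $\min(y,a)$, $\max(y,a)$, or $a$.
Under the minimum, a column of $+1$'s can arise only from another such column.
Hence (a) requires one in $x(1)$, which has probability at most $Nq^N$.
Reversing signs gives the bound for the maximum.
Under $F=a$, each new entry is a copy of $x_{dr}$, with $(d,r)$ independent of $x$.
By induction every entry is $+1$ with probability $q$ at all times, so (a) has probability $q$.

The fourth row is the antivoter model~\cite{Matloff}.
Equation~(\ref{eq:rank}) already has the form (e) or (h), and only the sizes need checking.
We condition on $K$ and count rounds from the entry into it.
For a set $A$ of players, put $L=\sum_{j\in A}u_j$ and $M=\sum_j u_j$.
A round changes $L$ by at most 2, and on average by $-(L+R)/N$, where $R=\sum_{d\in A}(M-u_d)/(N-1)$.
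The new value $L'$ therefore satisfies
\[
\mathbb E[L'^2\mid x]\le L^2-\frac{2L(L+R)}{N}+4 .
\]
If $A$ is the whole population, then $R=L=M$, and iteration gives $\limsup_t\mathbb E M^2\le N$.
Otherwise $|R|\le|M|+1$, and the right side is at most $(1-1/N)L^2+R^2/N+4$.
This gives $\limsup_t\mathbb E L^2\le 6N+2$.
Taking for $A$ each opinion group proves the statement about $U(t)$.

Lastly, suppose that a matrix in $K$ has two exclusive groups.
A member of one and a member of the other disagree on someone.
Their rows are thus opposite, and between them they help all other players.
So the exclusive groups are the two opinion groups, and $u=s$.
This is impossible in (a)--(e) and (g).
In (h) it requires $|L|\ge N/2$ for the larger opinion group, which has probability $O(1/N)$ as $t\to\infty$.
Only (f) remains, and the classification is proved.

We turn to evolutionary stability~\cite{MSP} under KN.
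Let the residents use DISC, or let them use pDISC.
Let $n\ge1$ mutants, chosen independently of the initial opinions, use another action rule, and put $\delta=n/N$.
The resident rule is called stable if, against each of the other three rules, a resident has a strictly higher expected payoff than a mutant.
Payoffs are measured per $N$ rounds, in the limit $t\to\infty$ followed by $\delta\to0$ (so that $N\to\infty$).
\emph{Under KN, each of DISC and pDISC is stable if and only if $p\ne1/2$ and}
\begin{equation}
\frac bc>\frac12\left[\frac1{(2p-1)^2}+1\right].
\label{eq:threshold}
\end{equation}

Define $x$ with the residents' $\epsilon$.
Then $F(y,a)=ya$ in both cases.
Every action rule has the form $a=\lambda x_{dr}+\mu$.
Here $(\lambda,\mu)$ is $(1,0)$ for residents, $(-1,0)$ for the opposite discriminator, $(0,1)$ for All-C, and $(0,-1)$ for All-D.
The proofs of Eqs.~(\ref{eq:rank}) and (\ref{eq:S}) did not use a common action rule, so both still hold.
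The first row is updated by $u_d\leftarrow a u_r$.
For a resident donor this equals $s_d$, so by $(*)$ every resident $j$ has $u_j=s_j$ throughout $K$.
Whenever a player $d$ is donor to a resident $r$, we therefore have
\begin{equation}
a=\lambda s_ds_r+\mu,\qquad u_d\leftarrow\lambda s_d+\mu s_r .
\label{eq:mutant}
\end{equation}

Condition on $K$ as before, and put $m=N^{-1}\sum_i s_i$.
A uniformly drawn partner of $d$ is a resident with probability $1-O(\delta)$, and his sign has mean $m+O(\delta)$.
This applies to the next recipient of $d$ and also to his most recent one.
By Eq.~(\ref{eq:mutant}), at late times and up to $O(\delta)$, the mean action of $d$ is $\lambda s_dm+\mu$ and the mean of $u_d$ is $\lambda s_d+\mu m$.
A donor $i$ to $d$ is drawn independently of $u_d$, and plays $s_iu_d$ if he is a resident.
So the mean action that $d$ receives is $m(\lambda s_d+\mu m)+O(\delta)$.
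An action of mean $z$ is cooperation with probability $(1+z)/2$, and $d$ has each role with probability $1/N$.
His payoff $\pi_d$ thus satisfies
\begin{equation}
2\pi_d=(b-c)(1+\lambda s_dm)+\mu(bm^2-c)+O(\delta),
\label{eq:payoff}
\end{equation}
with an error bound uniform in $K$.

Put $w=(2p-1)^2<1$.
By Eq.~(\ref{eq:S}), $\mathbb E[s_is_j]=w$ for $i\ne j$, so both $s_dm$ and $m^2$ have mean $w+O(1/N)$.
Averaging Eq.~(\ref{eq:payoff}) over $K$, we find that twice the residents' advantage tends to
\[
\begin{array}{ll}
c(1-w)&\text{against All-C},\\[2pt]
2(b-c)w&\text{against the opposite discriminator},\\[2pt]
2bw-c(1+w)&\text{against All-D}.
\end{array}
\]
The first is always positive.
The third is positive exactly when $w>0$ and Eq.~(\ref{eq:threshold}) holds, and then the second is positive too.
This proves the threshold.
If also $n\to\infty$, the average over $K$ is unnecessary.
By the law of large numbers, $m^2$ and the averages of $s_dm$ over residents and over mutants all tend to $w$ in probability.

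The proof shows that the outcome is governed by two features of the rules.
Whether some action is judged alike by all observers decides whether there is one opinion group or two.
How a donor judges himself decides whom the groups help.
Two exclusive groups need both a separating rule and $h=+1$, and KN is the only rule with both properties.

The sweep argument extends beyond this model.
It needs only that all players see the same action and combine it in the same way with their opinion of the recipient.
With $\ell$ possible opinions it shows that at most $\ell$ distinct rows survive, even if donors make mistakes in acting.
It does not apply to private errors of observation, because equal rows can then become different.

In conclusion, players in this model eventually agree on everybody or on nobody.
This reduces the opinion matrix to one fixed and one evolving vector of signs, from which the eight stationary states and the stability threshold of Ref.~\cite{OSI} follow.

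\end{document}
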